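# Critical barrier schedules for interior point constraint generation in semi-infinite linear programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how fast the barrier parameter of a constraint generation method may decrease when it is updated at every iteration, whether or not the iterate is feasible. We consider the logarithmic barrier method that uses exact centers and keeps every generated constraint in its original position. A nonincreasing schedule $\mu_k\to0$ yields feasible $\varepsilon$-solutions, for all normalized problems with an interior point and all separation oracles, if and only if $\sum_k\mu_k\log k=\infty$. The short-step update used by Oskoorouchi, Ghaffari and Terlaky violates this condition and can fail in two variables.

For $\mu_k=k^{-\beta}$ with $\beta>0$, we also determine when the number of iterations is polynomial in the dimension and in the reciprocals of the accuracy and the inradius. With arbitrary violated constraints this happens exactly when $\beta<1$. With most violated constraints it happens exactly when $\beta<2$.

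**Keywords:** Semi-infinite programming, constraint generation, central path, barrier parameter, lower bounds.

## 1 Introduction

This paper concerns the semi-infinite linear program

$$z^*=\max\{b^Ty:\ a_\omega^Ty\le c_\omega,\ \omega\in\Omega\},\qquad y\in\mathbb R^m. \tag{1}$$

An interior point constraint generation method keeps $n$ inequalities, computes their $\mu$-center, and asks an oracle for constraints violated there. Such a method must decide when to reduce $\mu$.

In the method of den Hertog et al. [5], path following is interrupted when the iterate leaves the feasible set. Luo, Roos and Terlaky [10] analyze a related decomposition method. Oskoorouchi, Ghaffari and Terlaky [14] depart from [10] by adding up to $p$ unrelaxed constraints and reducing $\mu$ in the same step. Their rule is

$$\mu^+=(1-\eta(n))\mu,\qquad \eta(n)=\frac1{9\sqrt n}. \tag{2}$$

They state a bound of $O(m^2p^2\delta^{-2}e^{3\sqrt m/\varepsilon})$ constraints, where $\delta$ is the radius of a feasible ball.

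Rule (2) is chosen so that Newton's method can follow the center. Once $\mu$ no longer waits for feasibility, a second question arises: *how fast may $\mu$ fall if the generated constraints are to keep up with it?* Hajek [4] answered a question of this form for simulated annealing. We know of no earlier treatment for constraint generation.

Our first result is an exact criterion, under the assumptions of Section 3. A nonincreasing schedule $\mu_k\to0$ succeeds on every problem and with every oracle if and only if

$$\sum_{k}\mu_k\log k=\infty. \tag{3}$$

Thus $\eta(n)=1/n$ is safe, but $\eta(n)=1.01/n$ is not. Under rule (2), all iterates can stay a fixed distance from the feasible set. Consequently [14, Theorem 16] does not hold as stated. Its estimate shows that the duality gap tends to zero, and we use it for that purpose, but it does not give feasibility.

Our second result classifies the schedules $\mu_k=k^{-\beta}$. In the table, "polynomial" means that both the duality gap and the constraint violation reach $\varepsilon$ in a number of iterations polynomial in $m$, $1/\delta$ and $1/\varepsilon$.

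| | Arbitrary violated constraints | Most violated constraints |
|---|---|---|
| $0<\beta<1$ | polynomial | polynomial |
| $\beta=1$ | convergent, not polynomial | polynomial |
| $1<\beta<2$ | can fail | polynomial |
| $\beta\ge2$ | can fail | convergent, not polynomial |

The analysis also repairs the simultaneous update. With $\mu_k=2\sqrt m/k$ and any oracle, a feasible $\varepsilon$-solution is found after $\tilde O(pm^3\delta^{-2}\varepsilon^{-2})$ constraints. This schedule does not depend on $\delta$ or $\varepsilon$. Keeping rule (2) and always adding one most violated constraint can instead take $2^{\sqrt m-1}$ iterations.

Methods that drop constraints or use other barriers attain bounds polynomial in $\log(1/\varepsilon)$; see Atkinson and Vaidya [1], Lee, Sidford and Wong [9], and Mitchell's survey [11]. We do not improve those bounds, which concern different algorithms. Our upper bounds build on the potential analysis of analytic center methods by Nesterov [12], Goffin, Luo and Ye [3], and Ye [15].

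The limiting case $\mu=0$ is Kelley's method [7], which is known to be slow in the worst case [13, Section 3.3]. The example in [13] chooses among tied optimal solutions. A barrier removes that freedom, so our lower bound needs a different construction.

Section 2 collects two standard facts, and Section 3 describes the algorithm and its potential. We prove criterion (3) in Section 4, the polynomial bounds in Section 5, and the lower bound for most violated constraints in Section 6.

## 2 Preliminaries

Norms are Euclidean, logarithms are natural, and $\mathbf 1$ is the vector of ones. The notation $\tilde O$ hides powers of $\log(m/(\delta\varepsilon))$ and constants, both of which may depend on $\beta$.

Suppose that the inequalities $s_i(y):=c_i-a_i^Ty\ge0$, $i=1,\dots,n$, define a polytope $P$ with nonempty interior. Their *$\mu$-center* is the unique maximizer of

$$\frac{b^Ty}{\mu}+\sum_{i=1}^n\log s_i(y).$$

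**Lemma 1** *If $y$ is the $\mu$-center, then $b^T(x-y)\le n\mu$ for every $x\in P$.*

**Proof.** Optimality gives $b=\mu\sum_i a_i/s_i(y)$. Hence $b^T(x-y)=\mu\sum_i(1-s_i(x)/s_i(y))\le n\mu$. ■

The next lemma is the determinant estimate of [3, 12, 15], in the form that we need.

**Lemma 2** *Let $C_1,\dots,C_K$ be disjoint index sets, each with at most $m$ elements and with $N$ elements in all. Given unit vectors $a_j\in\mathbb R^m$, put*

$$B_0=8I,\qquad B_k=B_{k-1}+\frac1m\sum_{j\in C_k}a_ja_j^T,\qquad r_j=(a_j^TB_{k-1}^{-1}a_j)^{1/2}\quad(j\in C_k).$$

*Then $\sum_j r_j^2\le2m^2\log(1+N)$.*

**Proof.** Let $x_k=\frac1m\sum_{j\in C_k}r_j^2$, so that $x_k\le1/8$. Since $\det(I+M)\ge1+\operatorname{tr}M$ for $M\succeq0$,

$$\log\frac{\det B_k}{\det B_{k-1}}\ge\log(1+x_k)\ge\frac{x_k}2.$$

The arithmetic-geometric mean inequality gives $\det B_K/\det B_0\le(1+N/(8m^2))^m$. Summing over $k$ proves the claim. ■

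## 3 Constraint generation with a prescribed schedule

Let $\mathcal F$ be the feasible set of (1). We work under the assumptions of [14].

**Assumption 1** *$\Omega$ is compact, and $a_\omega$ and $c_\omega$ depend continuously on $\omega$.*

**Assumption 2** *$\mathcal F$ contains a ball of radius $\delta>0$, whose center we denote by $y^c$.*

**Assumption 3** *$\mathcal F\subseteq[0,1]^m$, and $\|b\|=\|a_\omega\|=1$ for all $\omega$.*

The *violation* of a point is

$$v(y)=\max\Big\{0,\ \max_{\omega}\,(a_\omega^Ty-c_\omega)\Big\}.$$

Fix $1\le p\le m$. An *oracle* returns nothing at a feasible point. At an infeasible point it returns between $1$ and $p$ violated constraints, which we call *cuts*. The oracle is *deepest* if one of these always attains $v(y)$. A *schedule* is a positive nonincreasing sequence $\mu_k\to0$.

**Algorithm 1** *Let $P_0=[0,1]^m$, described by its $n_0=2m$ bounds.*

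**For** $k=1,2,\dots$ **do**

Step 1. *Compute the $\mu_k$-center $y^k$ of the inequalities of $P_{k-1}$.*

Step 2. *Call the oracle at $y^k$, and let $C_k$ index the returned cuts.*

Step 3. *Append these cuts to obtain $P_k$, which has $n_k=n_{k-1}+|C_k|$ inequalities.*

**End**

For $0<\varepsilon\le1$, we call $y^k$ *$\varepsilon$-certified* if $n_{k-1}\mu_k\le\varepsilon$ and $v(y^k)\le\varepsilon$. By Lemma 1, such a point has $b^Ty^k\ge z^*-\varepsilon$.

We use exact centers, and we count iterations and constraints but not Newton steps. Exact centers satisfy the proximity condition of [14], so our counterexamples are admissible for the method described there. That method makes its first query at $\mathbf 1/2$. In both of our examples for rule (2), the first cut is also a valid answer at that point.

We use the quantities $B_k$ and $r_j$ of Lemma 2, and put

$$\tau_0=0,\qquad \tau_k=\frac1{\mu_k},\qquad d_k=\tau_k-\tau_{k-1}\ge0,\qquad z_k=\max_{y\in P_k}b^Ty.$$

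The sequence $z_k$ is nonincreasing and lies in $[z^*,z^*+\sqrt m]$. The cuts of the first $K$ iterations satisfy

$$\sum_j r_j^2\le\Gamma_K:=2m^2\log(2+pK). \tag{4}$$

Let $\phi_k$ be the sum of the logarithms of the slacks of $P_k$. Our potential is

$$\Phi_k=\max_y\{\tau_kb^Ty+\phi_k(y)\},$$

and $\Phi_0\le0$. Finally, let $g_k=\frac14\max_{j\in C_k}(s_j(y^k)/r_j)^2$, with $g_k=0$ if $C_k$ is empty.

**Lemma 3** *For every $k\ge1$,*

$$\Phi_k\le\Phi_{k-1}+d_kb^Ty^k+\sum_{j\in C_k}\log(\sqrt p\,r_j)-g_k.$$

**Proof.** Let $f(y)=\tau_kb^Ty+\phi_{k-1}(y)$. As in the be-the-leader argument of [6],

$$\max f=f(y^k)\le\Phi_{k-1}+d_kb^Ty^k.$$

This proves the lemma if $C_k$ is empty, so assume that $q=|C_k|\ge1$.

Every cut is violated somewhere in the cube, so its slack is at most $\sqrt m$ on the cube. The bounds contribute at least $8I$ to $-\nabla^2f$. Thus $-\nabla^2f\succeq B_{k-1}$ throughout the interior of $P_{k-1}$. For $y$ in the interior of $P_k$ it follows that

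$$f(y)\le f(y^k)-\frac{t^2}2,\qquad t=\big((y-y^k)^TB_{k-1}(y-y^k)\big)^{1/2}.$$

For $j\in C_k$ we have $0<s_j(y)\le s_j(y^k)+r_jt$ and $s_j(y^k)<0$. Hence $s_j(y)\le r_jt$ and $t^2/4\ge g_k$. Therefore

$$f(y)+\sum_{j\in C_k}\log s_j(y)\le f(y^k)+\sum_{j\in C_k}\log r_j-g_k+\Big(q\log t-\frac{t^2}4\Big).$$

The last bracket is at most $\frac q2\log(2q/e)\le q\log\sqrt p$. ■

**Lemma 4** *For $0<\lambda\le1$,*

$$\tau_k(z_k-\lambda\sqrt m)+n_k\log(\lambda\delta)\le\Phi_k\le\tau_kz_k+n_k\log\sqrt m.$$

**Proof.** The upper bound holds because all slacks are at most $\sqrt m$. For the lower bound, let $x\in P_k$ attain $z_k$. At $(1-\lambda)x+\lambda y^c$, every slack is at least $\lambda\delta$ and the objective is at least $z_k-\lambda\sqrt m$. ■

## 4 Convergence with an arbitrary oracle

The duality gap tends to zero under every schedule. The argument is essentially that of [14, Section 5].

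**Lemma 5** *In every run of Algorithm 1, $n_k\mu_k\to0$.*

**Proof.** This is clear if $n_k$ is bounded. Otherwise let $N=n_K-2m$, which tends to infinity with $K$. Sum Lemma 3 over $k\le K$, using $b^Ty^k\le z_0$, Lemma 2 and the arithmetic-geometric mean inequality. Comparison with Lemma 4 at $\lambda=1$ gives

$$\frac N2\log\frac{N}{2pm^2\log(1+N)}\le2\sqrt m\,\tau_K+(N+2m)\log\frac1\delta.$$

For a fixed problem this implies $N\log N=O(\tau_K)$, and so $N\mu_K\to0$. ■

It remains to reach feasibility. The next two lemmas show that the possible length of a run of infeasible iterates is governed by $\sum\mu_k\log k$.

**Lemma 6** *Let $K_0\ge(2m/\delta)^{48p}$ be an integer. If $y^k\notin\mathcal F$ for all $K_0<k\le K$, then*

$$\sum_{2K_0<k\le K}\mu_k\log k\le800\,p\sqrt m.$$

**Proof.** Consider $T=2^iK_0$ with $i\ge0$ and $2T\le K$. Since $\delta\le1/2$, we have $T\ge(4m)^{48p}$. This implies $n_{2T}\le3pT$ and $p\Gamma_{2T}\le\sqrt T$.

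Iterations $T+1,\dots,2T$ generate $N\ge T$ cuts. By (4), these cuts satisfy

$$\sum_j\log(\sqrt p\,r_j)\le\frac N2\log\frac{p\Gamma_{2T}}N\le-\frac T4\log T.$$

In these iterations $b^Ty^k\le z_T$. Lemma 3 and the upper bound of Lemma 4 therefore give

$$\Phi_{2T}\le\tau_{2T}z_T+n_{2T}\log\sqrt m-\frac T4\log T.$$

Apply the lower bound of Lemma 4 with $\lambda_T=T^{-1/(48p)}$. Because $\sqrt m/\delta\le1/\lambda_T$,

$$n_{2T}\log\frac{\sqrt m}{\lambda_T\delta}\le\frac T8\log T.$$

We obtain

$$\frac18\,\mu_{2T}T\log T\le z_T-z_{2T}+\lambda_T\sqrt m. \tag{5}$$

Now sum (5) over the admissible values of $T$. The differences $z_T-z_{2T}$ add up to at most $\sqrt m$, and

$$\sum_T\lambda_T\le\frac{1}{4(1-2^{-1/(48p)})}\le24p.$$

Thus $\sum_T\mu_{2T}T\log T\le200p\sqrt m$. The intervals $(2T,4T]$ cover $(2K_0,K]$, and the sum of $\mu_k\log k$ over $(2T,4T]$ is at most $4\mu_{2T}T\log T$. ■

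In the opposite direction, an oracle can move the center slowly by returning closely spaced parallel cuts. Their combined repulsion is a harmonic sum, which accounts for the logarithm in (3). In all of our examples, the bounds of the cube are included among the constraints.

**Lemma 7** *Let $b=\mathbf 1/\sqrt m$, and take the constraints $b^Ty\le\omega$ for $\omega\in[\sqrt m/8,\sqrt m/2]$. Assumption 2 holds with $\delta=1/16$. If*

$$\sum_{j<K}\mu_j(2+\log j)\le\frac{\sqrt m}4,$$

*then some oracle with $p=1$ gives $v(y^k)>\sqrt m/8$ for all $k\le K$. The value $K=\infty$ is allowed.*

**Proof.** The feasible set contains $[0,1/8]^m$. Put

$$h_k=\frac{\sqrt m}2-\sum_{j<k}\mu_j(2+\log j),$$

so that $h_k\ge\sqrt m/4$ for $k\le K$. We show by induction that $b^Ty^k>h_k$. The oracle can then return $b^Ty\le h_k$ at iteration $k$.

Suppose that the cuts $h_1,\dots,h_k$ have been added, where $0\le k<K$. By symmetry, $y^{k+1}$ is a multiple of $\mathbf 1$. Its objective value maximizes a strictly concave function of $z$ whose derivative is

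$$\tau_{k+1}+\Big(\frac mz-\frac m{\sqrt m-z}\Big)-\sum_{i=1}^k\frac1{h_i-z}. \tag{6}$$

It suffices to show that (6) is positive at $z=h_{k+1}$. The bracket is nonnegative there, which settles the case $k=0$.

For $1\le i\le k$, the mean of $\log j$ over $i\le j\le k$ is at least $(\log k!)/k>\log k-1$. Hence

$$h_i-h_{k+1}>\mu_{k+1}(k-i+1)(1+\log k).$$

Since $1+\frac12+\dots+\frac1k\le1+\log k$, the sum in (6) is less than $\tau_{k+1}$. ■

These lemmas give the convergence criterion.

**Theorem 8** *Let $(\mu_k)$ be a schedule.*

1. *If $\sum_k\mu_k\log k=\infty$, then for every problem satisfying Assumptions 1–3, every oracle and every $\varepsilon$, some iterate is feasible and $\varepsilon$-certified.*
2. *If $\sum_k\mu_k\log k<\infty$, then in every dimension $m\ge2$ there are such a problem and an oracle with $p=1$ for which $v(y^k)>1/8$ for all $k$.*

**Proof.** In the first case, Lemma 6 shows that infinitely many iterates are feasible, and Lemma 5 shows that $n_{k-1}\mu_k\to0$.

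In the second case, choose $k_0\ge1$ with $\sum_{k>k_0}\mu_k(2+\log k)\le1/4$. Let the objective be $y_1$, and include the constraints $y_1\le\omega$ for $\omega\in[1/8,1/2]$. Every constraint will involve one coordinate, so the barrier is separable.

At each iteration $k\le k_0$, the oracle returns $y_2\le\gamma_k$, where $\gamma_k=y_2^k/2$. These positive numbers are determined recursively by the barrier in the second coordinate. We can therefore include the $k_0$ constraints in the problem in advance, and $\mathcal F$ has nonempty interior. During these iterations $y_1^k>1/2$, so $v(y^k)>3/8$.

From iteration $k_0+1$ onward, apply Lemma 7 to the first coordinate. Use dimension one, the schedule $(\mu_{k_0+j})_{j\ge1}$ and $K=\infty$. ■

**Corollary 9** *Let $\mu_1=1$ and $\mu_{k+1}=(1-\eta(n_k))\mu_k$. The first conclusion of Theorem 8 holds for $\eta(n)=\beta/n$ with $0<\beta\le1$. The second conclusion holds for $\eta(n)=\beta/n$ with $1<\beta<4$, and for rule (2).*

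**Proof.** Lemmas 5 and 6 concern a single run, so they also apply to parameters chosen during that run. Since $n_k\le2m+pk$, we have $\mu_k\to0$.

Let $\beta\le1$, and suppose that all iterates after the $k_1$th are infeasible. Then $n_k\ge k-k_1$, and so $\mu_k\ge c/k$ for some $c>0$. This contradicts Lemma 6.

For the other rules, setting $n_k=2m+k$ produces a schedule with $\sum_k\mu_k\log k<\infty$. The example of Theorem 8 for this schedule adds one cut per iteration, so it does have $n_k=2m+k$. ■

**Corollary 10** *Let $\mu_k=1/k$, $p=1$ and $\delta=1/16$. The worst-case index of the first feasible iterate is $\exp(\Theta(m^{1/4}))$. The same holds for the first iterate with violation at most $1/8$.*

**Proof.** We have $\sum_{k\le K}(\log k)/k=\frac12\log^2K+O(1)$. The upper bound follows from Lemma 6 with $K_0=(32m)^{48}$, and the lower bound from Lemma 7. ■

## 5 Complexity analysis

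Both polynomial bounds come from the following inequality.

**Lemma 11** *Let $E_K=272\,pm^3\log(2+pK)/(\delta\varepsilon)^2$. Then*

$$n_K+\sum_{k\le K}g_k\le\frac{\varepsilon\tau_K}8+E_K+\sum_{k\le K}d_k(b^Ty^k-z^*).$$

**Proof.** Put $\lambda=\varepsilon/(8\sqrt m)$ and $\rho=\lambda\delta$. Sum Lemma 3, and use Lemma 4 with $z_K\ge z^*$. This gives

$$\sum_kg_k\le\frac{\varepsilon\tau_K}8+\sum_kd_k(b^Ty^k-z^*)+2m\log\frac1\rho+\sum_j\log\frac{\sqrt p\,r_j}\rho.$$

For $x>0$ we have $\log x\le x-1$ and $\log x\le2x^2-1$. By (4), the last two terms therefore add up to at most

$$\frac{2m}\rho+\frac{2p\Gamma_K}{\rho^2}-n_K\le E_K-n_K.\qquad■$$

**Theorem 12** *Let the oracle be arbitrary.*

1. *For $\mu_k=2\sqrt m/k$, a feasible $\varepsilon$-certified iterate occurs within $\tilde O(pm^{7/2}\delta^{-2}\varepsilon^{-3})$ iterations. By then $\tilde O(pm^3\delta^{-2}\varepsilon^{-2})$ constraints have been generated.*
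2. *For $\mu_k=k^{-\beta}$ with fixed $0<\beta<1$, such an iterate occurs within a number of iterations polynomial in $m$, $1/\delta$ and $1/\varepsilon$.*

**Proof.** Put $k_1=0$ in the first case. In the second case $d_k\le k^{\beta-1}$, and we put $k_1=\lceil(2\sqrt m)^{1/(1-\beta)}\rceil$. In both cases $d_k\le1/(2\sqrt m)$ for $k>k_1$.

The difference $b^Ty^k-z^*$ is nonpositive at feasible iterates. It is at most $\sqrt m$ at the other iterates, each of which generates a cut. So the last sum in Lemma 11 is at most $\sqrt m\,\tau_{k_1}+n_K/2$, and

$$n_K\le\frac{\varepsilon\tau_K}4+2E_K+2\sqrt m\,\tau_{k_1}.$$

Let $K$ be the least positive integer with $\varepsilon\tau_K\ge8(E_K+\sqrt m\,\tau_{k_1})$. It satisfies the stated iteration bounds, and

$$n_K\le\frac{\varepsilon\tau_K}2\le\frac K2.$$

The first of these inequalities gives the bound on the number of constraints.

Fewer than $K/2$ cuts have been generated, so some $y^k$ with $K/2<k\le K$ is feasible. For this $k$ we have $n_{k-1}\mu_k\le2n_K\mu_K\le\varepsilon$. ■

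With a deepest oracle, the terms $g_k$ permit much faster schedules.

**Theorem 13** *Let the oracle be deepest, and let $\mu_k=k^{-\beta}$ with $0<\beta<2$. An $\varepsilon$-certified iterate occurs within*

$$\tilde O\left(\Big(\frac{pm^3}{\delta^2\varepsilon^3}\Big)^{1/\beta}+\Big(\frac{m^3}{\delta^2\varepsilon}\Big)^{1/(2-\beta)}\right)$$

*iterations. For $\beta=3/2$, both terms are proportional to $\varepsilon^{-2}$.*

**Proof.** Write $v_k=v(y^k)$. The point $(\delta y^k+v_ky^c)/(\delta+v_k)$ is feasible, so

$$b^Ty^k-z^*\le\frac{\sqrt m\,v_k}\delta.$$

If $v_k>0$, let $\hat r_k$ be the value of $r_j$ for a most violated cut in $C_k$. Then $g_k\ge v_k^2/(4\hat r_k^2)$.

For $k\le K$ we have $d_k\le\bar d:=2\max\{1,K^{\beta-1}\}$. At an infeasible iterate, the inequality $xy\le x^2/8+2y^2$ gives

$$d_k(b^Ty^k-z^*)\le\frac{v_k}{\hat r_k}\cdot\frac{\bar d\sqrt m\,\hat r_k}{\delta}\le\frac{g_k}2+\frac{2m\bar d^{\,2}\hat r_k^2}{\delta^2}.$$

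Since $0<\beta<2$, there is an integer $K$ within the stated bound such that

$$\varepsilon K^\beta\ge8\Big(E_K+\frac{2m\bar d^{\,2}\Gamma_K}{\delta^2}\Big)\qquad\text{and}\qquad\varepsilon K^{2-\beta}>8\Gamma_K. \tag{7}$$

Lemma 11 and (4) then yield

$$n_K+\frac12\sum_{k\le K}g_k\le\frac{\varepsilon K^\beta}4. \tag{8}$$

In particular, $n_{k-1}\mu_k\le4n_KK^{-\beta}\le\varepsilon$ for all $K/2<k\le K$.

Suppose that $v_k>\varepsilon$ for all these $k$. By the Cauchy–Schwarz inequality and (4),

$$\sum_{k\le K}g_k\ge\frac{\varepsilon^2}4\sum_{K/2<k\le K}\frac1{\hat r_k^2}\ge\frac{\varepsilon^2K^2}{16\Gamma_K}.$$

Together with (8), this gives $\varepsilon K^{2-\beta}\le8\Gamma_K$, which contradicts (7). ■

## 6 A lower bound for most violated constraints

A deepest oracle eventually produces an $\varepsilon$-certified iterate under every schedule. Indeed, if $v(y^k)>\varepsilon$, then all later iterates are at distance more than $\varepsilon$ from $y^k$. As in Kelley [7], this can happen only finitely often, and Lemma 5 takes care of the gap. We now show that the convergence can be very slow when $\mu_k=O(k^{-2})$.

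The idea is to make the centers count down in binary. Lemma 1 forces the $k$th center to respect objective differences of order $k\mu_k$. A further $k$ steps of the counter therefore use an objective range of order $k^2\mu_k$. This range stays bounded when $\beta\ge2$.

For $S\subseteq\{0,\dots,l-1\}$, let $\operatorname{val}(S)=\sum_{i\in S}2^i$. The counter rests on the description of superincreasing knapsack polytopes by cover inequalities, due to Laurent and Sassano [8]. Conforti et al. [2] use related lexicographic cuts to scan integer points. We need the following quantitative version.

**Lemma 14** *Let $S\subseteq\{0,\dots,l-1\}$, $\sigma\ge0$ and $x\in[0,1]^l$. Suppose that $\sum_{i\in S'}(1-x_i)\ge1-\sigma$ whenever $\operatorname{val}(S')>\operatorname{val}(S)$. Put $\theta=\sum_{i\in S}(1-x_i)$. Then $x_i\le\theta+\sigma$ for $i\notin S$, and*

$$\operatorname{val}(S)-\sum_i2^ix_i\ge\theta-2^l\sigma.$$

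**Proof.** For $i\notin S$, the set $\{i\}\cup\{j\in S:j>i\}$ has larger value than $S$. Hence

$$x_i\le\sigma+\sum_{j\in S,\ j>i}(1-x_j).$$

This proves the first claim. It also gives

$$\sum_{i\notin S}2^ix_i\le2^l\sigma+\sum_{j\in S}(2^j-1)(1-x_j).$$

Subtracting from $\sum_{j\in S}2^j(1-x_j)$ proves the second claim. ■

Fix integers $J\ge3$ and $R\ge1$, and put

$$D=1+\frac{J(J+1)}2,\qquad k_0=RD,\qquad m=R(D+k_0).$$

Split the coordinates of $y$ into $D+k_0$ groups of size $R$. Denote the averages of these groups by

$$\xi_1,\dots,\xi_{k_0},\qquad w,\qquad x_{l,i}\quad(1\le l\le J,\ 0\le i<l).$$

The averages $x_{l,i}$ with the same $l$ form *block $l$*. A linear form with coefficient vector $\alpha$ in the averages has norm $\|\alpha\|/\sqrt R$ as a form in $y$.

Before normalization, the constraints are

$$\xi_j\le\frac14\qquad(1\le j\le k_0), \tag{9}$$

$$\sum_{i\in S}(1-x_{l,i})+\kappa_{l,S}(1-w)\ge1\qquad(1\le l\le J,\ \emptyset\ne S\subseteq\{0,\dots,l-1\}). \tag{10}$$

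Here

$$\nu_{l,S}=J^2+lJ-|S|,\qquad\kappa_{l,S}=\sqrt{\nu_{l,S}^2-|S|}.$$

These numbers satisfy $J^2\le\nu_{l,S}\le2J^2-1$ and $2\le\kappa_{l,S}\le2J^2$.

Define the *excess* of (10) as its right side minus its left side. On the cube the excess is at most $1$. The normalized violation is the excess multiplied by $\sqrt R/\nu_{l,S}$. The term in $w$ serves to rank the constraints by these factors.

The objective is $b=\tilde b/\|\tilde b\|$, where

$$\tilde b^Ty=2J^2(J+1)\,w+\sum_{l=1}^J2^{-l}\sum_{i<l}2^ix_{l,i}.$$

Since $2J^2(J+1)\le\frac83J^3$, we have $\|\tilde b\|\le3J^3/\sqrt R$. The feasible set contains $[0,1/4]^m$, so the normalized problem satisfies Assumptions 1–3 with $\delta=1/8$.

**Lemma 15** *Suppose that $k^2\mu_k\le\sqrt R/(18J^5)$ for $k_0<k\le2^J$. Then on this problem every deepest oracle with $p=1$ gives*

$$v(y^k)\ge\frac{\sqrt R}{2J^2}\qquad\text{for all }k\le2^J.$$

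**Proof.** In the barrier, each group $\xi_j$ is separate from all other coordinates, and it does not appear in the objective. Until its constraint is added, $\xi_j=1/2$ and (9) has violation $\sqrt R/4$. Every constraint (10) has violation at most $\sqrt R/9$. The first $k_0$ iterations therefore add exactly the constraints (9), and they satisfy the claimed bound.

We show by induction that the oracle then returns the constraints (10) in order of increasing $l$, and within a block in order of decreasing $\operatorname{val}(S)$. This list is long enough to last until iteration $2^J$.

Suppose that $(l,S)$ is next in this order at iteration $k\le2^J$. Then $k\ge k_0+2^l-l\ge2^l$. At $y^k$, put

$$\sigma=2J^2(1-w),\qquad\theta=\sum_{i\in S}(1-x_{l,i}).$$

Define $\bar y$ as follows. It agrees with $y^k$ on the groups $\xi_j$ and has $w=1$. Its blocks before $l$ are zero, block $l$ is the indicator of $S$, and its later blocks are all ones. No set of larger value is contained in $S$, so $\bar y\in P_{k-1}$.

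At $y^k$, the singleton constraints of each earlier block $l'$ give $x_{l',i}\le\sigma$. Lemma 14 applies to block $l$. The later blocks contribute nonnegative terms to $\tilde b^T(\bar y-y^k)$. Hence

$$\tilde b^T(\bar y-y^k)\ge(J+1)\sigma-(l-1)\sigma+(2^{-l}\theta-\sigma)\ge2^{-l}(\theta+\sigma).$$

Apply Lemma 1 to the coordinates outside the groups $\xi_j$. They are subject to $2RD+(k-1-k_0)\le2k$ inequalities, so $b^T(\bar y-y^k)\le2k\mu_k$. Therefore

$$\theta+\sigma\le2^l\cdot\frac{3J^3}{\sqrt R}\cdot2k\mu_k\le\frac{6J^3k^2\mu_k}{\sqrt R}\le\frac1{3J^2}. \tag{11}$$

Write $\nu=\nu_{l,S}$. By (11), constraint $(l,S)$ has excess at least $1-1/(3J^2)$, which is greater than $\nu/(\nu+1)$. Its violation thus exceeds

$$\frac{\sqrt R}{\nu+1}\ge\frac{\sqrt R}{2J^2}.$$

Every other constraint $(l',S')$ that has not yet been added falls into one of two cases.

1. *Either $l'>l$, or $l'=l$ and $S'\subsetneq S$.* Then $\nu_{l',S'}\ge\nu+1$, so the violation is at most $\sqrt R/(\nu+1)$.
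2. *We have $l'=l$, and $S'$ contains some $i\notin S$.* Then the excess is at most $x_{l,i}$. By Lemma 14 and (11), the violation is at most $\sqrt R/(3J^2)$.

So $(l,S)$ is the unique most violated constraint, which completes the induction. ■

**Theorem 16** *Let the oracle be deepest, with $p=1$. Each of the following holds for infinitely many $m$, on a problem satisfying Assumptions 1–3 with $\delta=1/8$.*

1. *If $\mu_k\le Mk^{-2}$ for all $k$, with $M\ge1$ fixed, then $v(y^k)>1$ for all $k\le2^{cm^{1/22}}$. Here $c>0$ depends only on $M$.*
2. *Under rule (2) with $\mu_1=1$, we have $v(y^k)\ge1/(2m)$ for all $k\le2^{\sqrt m-1}$.*

**Proof.** For the first claim, take $R=\lceil(18MJ^5)^2\rceil$ in Lemma 15. Then $m=R(R+1)D=O(M^4J^{22})$, and $\sqrt R/(2J^2)>1$.

For the second claim, take $R=1$. Then $m=2k_0=J^2+J+2$, which lies between $J^2$ and $(J+1)^2$. For $k>k_0$ we have $n_k\le2m+k\le5k$, and so

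$$\mu_k\le\exp\Big(-\frac{k-1}{9\sqrt{5k}}\Big).$$

Since $k>J^2/2$, the hypothesis of Lemma 15 holds for all large $J$. ■

**Corollary 17** *Let $\mu_k=k^{-\beta}$ with fixed $\beta>0$. Consider the worst-case number of iterations until an $\varepsilon$-certified iterate occurs. Over all oracles, it is polynomial in $m$, $1/\delta$ and $1/\varepsilon$ if and only if $\beta<1$. Over deepest oracles, it is polynomial if and only if $\beta<2$.*

**Proof.** For arbitrary oracles, use Theorem 12 when $\beta<1$, Corollary 10 when $\beta=1$, and Theorem 8 when $\beta>1$. For deepest oracles, use Theorems 13 and 16. ■

## 7 Conclusions

When the barrier parameter is reduced together with the addition of constraints, its rate of decrease is limited by how far a cut can move the center. For exact centers and arbitrary violated constraints, convergence on every problem is equivalent to $\sum_k\mu_k\log k=\infty$. Choosing most violated constraints raises the critical exponent for polynomial complexity from $1$ to $2$. The short-step rule (2) is too fast in both settings.

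Increasing $1/\mu$ by $1/(2\sqrt m)$ per iteration keeps the simultaneous update and works with every oracle, using $\tilde O(pm^3\delta^{-2}\varepsilon^{-2})$ constraints. The thresholds above are exact, but we do not claim that the exponents in Theorems 12, 13 and 16 are optimal. We have also not bounded the number of Newton steps that these schedules require.
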